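# Stochastic Optimality of Equidistant Nodes for Approximation on the Wiener Space

Claude

*Autonomous unpublished manuscript*

We compare the errors of piecewise linear interpolation of a Brownian path at two systems of $n$ nodes with the same last node. If the mesh sizes of the first system are majorized by those of the second, the errors can be coupled so that, almost surely, the first is at most as large as the second in every rearrangement invariant norm. Hence, among all adaptive methods that use $n$ values including the value at $1$, interpolation at the nodes $k/n$ is optimal for all these norms and all nondecreasing loss functions simultaneously. For Wiener processes in a separable Banach space and fixed nodes with a given last node, equidistant nodes are optimal in distribution for the maximum norm, and optimal for all moments of the $L_q$-norms. This follows from a heat kernel inequality: if $K_t$ is the kernel of $\exp(t(\frac12\Delta-V))$ on $\mathbb R^d$, with $V\ge0$ even and convex, then $t^{d/2}K_t(0,0)$ is log-concave in $t$.

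## 1. Introduction

Let $w$ be the Wiener measure on the space $C$ of continuous functions $f:[0,1]\to\mathbb R$ with $f(0)=0$. We study the recovery of $f$ from $n$ of its values, in the framework of Ritter (1990).

An *adaptive information operator* $N\in\mathcal N_n^{\rm ad}$ evaluates $f$ at $n$ distinct nodes in $]0,1]$, each node being a measurable function of the values found before. If the nodes are fixed, we write $N\in\mathcal N_n^{\rm non}$. An *algorithm* is a measurable mapping $\phi:\mathbb R^n\to L_1=L_1([0,1])$. Usually one chooses a norm and an exponent $p$ and minimizes the $p$-average error

$$\Big(\int_C\|f-\phi\circ N(f)\|^p\,w(df)\Big)^{1/p}.$$

Each choice then needs its own analysis. Lemma 1 in Ritter (1990) is an exception. It shows, by means of the product formula for a theta function, that equalizing the mesh sizes improves the whole distribution of the error in the maximum norm. We ask whether this is peculiar to that norm. *Can the error functions themselves be ordered, before a norm and a loss function are chosen? And what remains true for vector-valued functions, where no product formula is available?*

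To compare functions we use the Hardy–Littlewood–Pólya order. The *profile* of an integrable function $f$ on an interval is

$$\Lambda f(c)=\int(|f(t)|-c)^+\,dt,\qquad c\ge0,$$

and we write $f\preceq g$ if $\Lambda f\le\Lambda g$. A *symmetric norm* is a lower semicontinuous mapping $\|\cdot\|:L_1\to[0,\infty]$ that satisfies the norm axioms, $\|1\|<\infty$, and

$$f\preceq g\quad\Longrightarrow\quad\|f\|\le\|g\|.$$

In particular $\|f\|\le\|1\|\cdot\|f\|_\infty$. Every rearrangement invariant Banach function norm on $[0,1]$ is symmetric (see Bennett and Sharpley (1988, Chap. 2, Theorem 4.6)). This covers the $L_q$, Orlicz, Lorentz, and Marcinkiewicz norms.

The published exact results that we know concern particular norms. Lee (1986) found the optimal nodes for $L_q$-approximation with $p=q=2$. Ritter (1990) proved that optimal nodes are equidistant if $q=\infty$ or $p\ge\max(2q/(2+q),1)$, and he conjectured this for the remaining $p\ge1$. Santin (2022) treated the optimality of equally spaced points for interpolation with Brownian bridge kernels. For the average case and probabilistic settings in general see Traub et al. (1988).

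Our proofs borrow from two other areas. In the scalar case we exchange the tails of two paths, as in Karlin and McGregor (1959), and we observe that a change of two mesh sizes amounts to a sign twist of a Gaussian free field on a graph with one cycle. An identity of Kassel and Lévy (2021, Theorem 6.6) implies that twisting decreases the absolute value of a free field stochastically. Lupu (2022, Theorem 1) described the twisted field as a conditioned ordinary field. Lemma 1 and the domination that we draw from Lemma 2 are versions of these results for one particular graph. We give direct proofs, which also yield a strict inequality.

In the vector-valued case the closest result is the B-theorem of Cordero-Erausquin et al. (2004): $s\mapsto\gamma(e^sA)$ is log-concave for a centered Gaussian measure $\gamma$ and a symmetric convex set $A$. Faifman and Polterovich (2026) applied it to Dirichlet eigenvalues. For our problem it compares mesh sizes with a given product, whereas we need a given sum. We take from its proof the idea of applying a Poincaré inequality to the partial derivatives of an even function.

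## 2. Statement of the Results

Nodes $0=x_0<x_1<\cdots<x_n\le1$ are described by their mesh sizes $h_k=x_k-x_{k-1}$, and they are called *equidistant* if $h_1=\cdots=h_n$. Let $\Delta_h(f)$ be the difference between $f$ and its piecewise linear interpolant at these nodes, the interpolant being constant on $[x_n,1]$. For $h=(x/n,\ldots,x/n)$ we write $\Delta_{n,x}$.

Recall that $h$ is *majorized* by $h'$, written $h\prec h'$, if both vectors have the same sum and, for every $k$, the sum of the $k$ largest components of $h$ does not exceed the corresponding sum for $h'$. Every vector with sum $x$ majorizes $(x/n,\ldots,x/n)$. Theorem 1 answers the first question.

*If $h\prec h'$, then copies $D$ and $D'$ of $\Delta_h$ and $\Delta_{h'}$ can be defined on one probability space so that $D\preceq D'$ almost surely. Unless $h$ is a permutation of $h'$,*

$$w\{\|\Delta_h\|>\varepsilon\}<w\{\|\Delta_{h'}\|>\varepsilon\}$$

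*holds for every symmetric norm and every $\varepsilon>0$.*

In this coupling the two errors need not come from the same sample $f$. The consequence for arbitrary methods is given in Theorem 2.

*If $N\in\mathcal N_n^{\rm ad}$ uses the node $1$ almost surely, then*

$$w\{\|f-\phi\circ N(f)\|>\varepsilon\}\ge w\{\|\Delta_{n,1}\|>\varepsilon\}$$

*for every algorithm, every symmetric norm, and every $\varepsilon>0$. Without the condition on $N$, it suffices for any symmetric norm and any nondecreasing loss to consider interpolation at the nodes $kx/n$ with $0<x\le1$.*

Thus the error criterion affects only the position of the last node. The conjecture mentioned above is the special case of $L_q$-norms and power losses.

Now let $W$ be a Wiener process in a real separable Banach space $\mathcal X$, and let $B^T(t)=W(t)-(t/T)W(T)$ be its bridge on $[0,T]$. Theorem 3 replaces the product formula.

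*If $V:\mathcal X\to[0,\infty]$ is even, convex, and lower semicontinuous with $V(0)=0$, then*

$$\kappa(T)=\mathbb E\exp\Big(-\int_0^TV(B^T(t))\,dt\Big)\tag{1}$$

*is a log-concave function of $T>0$.*

In particular, the probability that a bridge stays in a closed symmetric convex set is log-concave in the duration of the bridge. The B-theorem gives the weaker property of log-concavity in $\ln T$. In Theorem 4 we deduce the following.

*For $\mathcal X$-valued Wiener processes and fixed nodes with a given last node, equidistant nodes minimize every tail probability of the $L_\infty$-error, and they minimize the $p$-average $L_q$-error for all $0<p<\infty$ and $1\le q\le\infty$.*

This applies to Brownian motion in $\mathbb R^d$ with an arbitrary norm, and to the Wiener sheet observed along $n$ lines parallel to one axis.

## 3. The Interpolation Error

Under $w$, the function $\Delta_h$ is a concatenation of independent pieces: Brownian bridges of durations $h_1,\ldots,h_n$ and a Brownian motion of duration $1-x_n$. Bridges start and end at $0$ unless stated otherwise. The following known fact reduces general methods to interpolation.

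**Proposition 1.** *Let $N\in\mathcal N_n^{\rm ad}$, and let $h(y)$ be the mesh sizes of the nodes used when $N(f)=y$. A version of the conditional probability given $N(f)=y$ satisfies*

$$w(\|f-\phi(y)\|>\varepsilon\mid y)\ge w\{\|\Delta_{h(y)}\|>\varepsilon\}$$

*for all algorithms, all symmetric norms, and all $\varepsilon>0$. Equality holds for interpolation.*

Indeed, by Ritter (1990, Proposition 1), the conditional law of $f$ is the law of $\Delta_{h(y)}$ shifted by the interpolant. Anderson's inequality states that $\gamma(A+g)\le\gamma(A)$ for a centered Gaussian measure $\gamma$ on a separable Banach space, a closed symmetric convex set $A$, and any vector $g$ (see Bogachev (1998, Section 2.8)). We apply it in $L_1$ to $A=\{\|\cdot\|\le\varepsilon\}$.

A *transfer* replaces two components $m$ and $m+a+b$ of a vector by $m+a$ and $m+b$, where $a,b,m>0$. If $h\prec h'$, then $h$ arises from $h'$ by finitely many transfers and a permutation (see Marshall and Olkin (1979, Lemma 2.B.1)).

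Profiles belong to the separable Banach space $C_0$ of continuous functions on $[0,\infty[$ that vanish at infinity, which we order pointwise. The mapping $\Lambda:L_1\to C_0$ is continuous, and profiles add under concatenation. Hence $\Lambda\Delta_h$ is a sum of independent terms, and its law does not change if $h$ is permuted.

**Proposition 2.** *Let $\mu$ and $\nu$ be probability measures on $C_0$ with $\int\Phi\,d\mu\le\int\Phi\,d\nu$ for all bounded continuous increasing $\Phi$. Then there are random elements $S\le S'$ with laws $\mu$ and $\nu$.*

This is Strassen's theorem in the form given by Kamae et al. (1977, Theorem 1), where it suffices that $\mu(A)\le\nu(A)$ for closed increasing sets $A$. That condition follows by taking $\Phi=(1-k\operatorname{dist}(\cdot,A))^+$ and letting $k\to\infty$.

## 4. Approximation in Symmetric Norms

We first study a single transfer. Fix $a,b,m>0$, and consider two laws for a pair $(X,Y)$ of independent Brownian bridges.

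- Under $P$, the bridge $X$ lives on $[-a,m+b]$ and $Y$ lives on $[0,m]$.
- Under $\tilde P$, the bridge $X$ lives on $[-a,m]$ and $Y$ lives on $[0,m+b]$.

These are the durations before and after the transfer. A bridge that ends at $m$ is extended by zero up to $m+b$, which does not change its profile. With $\inf\emptyset=\infty$ put

$$\tau=\inf\{t\in[0,m]:|X(t)|=|Y(t)|\},\qquad I=\{\tau<m\}.$$

**Lemma 1.** *We have*

$$P(I)=\theta:=\Big(\frac{m(m+a+b)}{(m+a)(m+b)}\Big)^{1/2}\in\,]0,1[.$$

*Under $P(\cdot\mid I)$, exchange the two components of $(|X|,|Y|)$ after time $\tau$. The resulting pair has the law of $(|X|,|Y|)$ under $\tilde P$, and the exchange preserves $\Lambda X+\Lambda Y$.*

*Proof.* Let $g_t$ be the centered normal density with variance $t$, and let $\mathcal F_t$ be generated by both paths up to time $t$. As reference measure take the law of two independent Brownian motions that start from $0$ at the times $-a$ and $0$. For $0\le t<m$, the densities of $P$ and $\tilde P$ on $\mathcal F_t$ are

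$$\frac{g_{m+b-t}(X(t))\,g_{m-t}(Y(t))}{g_{m+a+b}(0)\,g_m(0)}\qquad\text{and}\qquad\frac{g_{m-t}(X(t))\,g_{m+b-t}(Y(t))}{g_{m+a}(0)\,g_{m+b}(0)}.$$

Apply optional stopping at $\min(\tau,t)$ and let $t\uparrow m$. This shows that the same formulas with $t=\tau$ hold for events in $\mathcal F_\tau$ that are contained in $I$. At time $\tau$ the numerators agree, and so $P=\theta\tilde P$ on these events.

Under $\tilde P$ the function $|X|-|Y|$ is almost surely positive at $0$ and negative at $m$. Thus $\tilde P(I)=1$ and $P(I)=\theta$, and $P(\cdot\mid I)=\tilde P$ on $\mathcal F_\tau$.

By the strong Markov property, given $\mathcal F_\tau$ and on $I$, the remaining parts of $|X|$ and $|Y|$ are distributed as the absolute values of independent bridges from $|X(\tau)|$ to $0$. They end at the times $m+b$ and $m$ under $P$, and at the times $m$ and $m+b$ under $\tilde P$. This identifies the law after the exchange. The last assertion follows from the additivity of profiles. ∎

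From now on, expectations in this section refer to $P$. Let $\Gamma$ be the graph formed by $[-a,0]$, two copies of $[0,m]$, and $[m,m+b]$, glued at the points $0$ and $m$. The two copies form a cycle. Define $Z$ on $\Gamma$ to be $X$ on the outer intervals, $X+Y$ on the first copy, and $X-Y$ on the second. Since $Y(0)=Y(m)=0$, the function

$$R=|Z|$$

belongs to the cone $C_+(\Gamma)$ of nonnegative continuous functions on $\Gamma$.

We call a functional on $C_+(\Gamma)$ *admissible* if it is the pointwise limit of a uniformly bounded sequence of continuous increasing functionals. Let $G(\rho)=1$ if $\rho$ has no zero on the cycle, and $G(\rho)=0$ otherwise. Then $G$ is admissible, being the limit of $\min(1,k\min_{\rm cycle}\rho)$. Since $P(\tau=m)=0$, we have

$$G(R)=1-1_I\quad\text{almost surely.}\tag{2}$$

**Lemma 2.** *Let $r>0$ and $J=\{|X(0)|>r\}$. If $F_1$ and $F_2$ are admissible, then $F_1(R)$ and $F_2(R)$ have nonnegative covariance under each of $P$, $P(\cdot\mid J)$, and $P(\cdot\mid J^c)$.*

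*Proof.* By dominated convergence we may assume that $F_1$ and $F_2$ are continuous. Take a finite grid in $[-a,m+b]$ that contains $-a$, $0$, $m/2$, $m$, and $m+b$, and lift it to $\Gamma$. The values $z_i$ of $Z$ at the grid points other than $-a$ and $m+b$ are a bijective linear image of the nonconstant grid values of $X$ and $Y$. The increments over a cell in $[0,m]$ satisfy

$$(\delta X)^2+(\delta Y)^2=\tfrac12(\delta X+\delta Y)^2+\tfrac12(\delta X-\delta Y)^2 .$$

Therefore the density of $(z_i)$ is proportional to $\exp(-\sum_i\alpha_iz_i^2+\sum_{i<j}\beta_{ij}z_iz_j)$, with $\beta_{ij}=\beta_{ji}\ge0$ and $\beta_{ii}=0$. The density $\pi$ of the absolute values $\rho_i=|z_i|$ is proportional to

$$\exp\Big(-\sum_i\alpha_i\rho_i^2\Big)\sum_{\sigma_i=\pm1}\exp\Big(\sum_{i<j}\beta_{ij}\rho_i\rho_j\sigma_i\sigma_j\Big).$$

Karlin and Rinott (1981) showed that such a density satisfies

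$$\pi(\rho\vee\rho')\,\pi(\rho\wedge\rho')\ge\pi(\rho)\,\pi(\rho').\tag{3}$$

In fact, if $\langle\cdot\rangle$ denotes the average over the signs with the above weights, Griffiths' inequalities give, for $i\ne j$,

$$\partial_i\partial_j\ln\pi=\beta_{ij}\langle\sigma_i\sigma_j\rangle+\sum_{k,l}\beta_{ik}\beta_{jl}\rho_k\rho_l\big(\langle\sigma_i\sigma_k\sigma_j\sigma_l\rangle-\langle\sigma_i\sigma_k\rangle\langle\sigma_j\sigma_l\rangle\big)\ge0.$$

Conditioning on $J$ or $J^c$ multiplies $\pi$ by a function of one coordinate, and this preserves (3).

By the FKG inequality, bounded increasing functions have nonnegative covariance under any density that satisfies (3) (see Karlin and Rinott (1980)). We apply this to $F_1$ and $F_2$, evaluated at the piecewise linear interpolant of the grid values of $R$. As the grid is refined, these interpolants converge uniformly to $R$, and the lemma follows. ∎

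For $\rho\in C_+(\Gamma)$ let $u$ and $v$ be its restrictions to the two copies of $[0,m]$. Let $\Pi\rho$ be the concatenation of

$$\rho|_{[-a,0]},\qquad (u+v)/2,\qquad \rho|_{[m,m+b]},\qquad |u-v|/2 .$$

The mapping $\Pi$ is Lipschitz continuous for the supremum norm. It is not increasing for the pointwise order, but it is increasing for $\preceq$.

**Lemma 3.** *We have $\Lambda\Pi R=\Lambda X+\Lambda Y$. Moreover $\rho\le\rho'$ implies $\Pi\rho\preceq\Pi\rho'$.*

*Proof.* For $u=|X+Y|$ and $v=|X-Y|$ we have $(u+v)/2=\max(|X|,|Y|)$ and $|u-v|/2=\min(|X|,|Y|)$. This gives the first claim. For all $u,v,c\ge0$,

$$\Big(\frac{u+v}2-c\Big)^++\Big(\frac{|u-v|}2-c\Big)^+=\max\Big(0,\ \frac{u+v}2-c,\ \max(u,v)-2c\Big).$$

The right-hand side is nondecreasing in $u$ and in $v$, and integration gives the second claim. ∎

**Theorem 1.** *Let $h\prec h'$. There are random elements $D$ and $D'$ of $C$, distributed as $\Delta_h$ and $\Delta_{h'}$, with $D\preceq D'$ almost surely. If $h$ is not a permutation of $h'$, then*

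$$w\{\|\Delta_h\|>\varepsilon\}<w\{\|\Delta_{h'}\|>\varepsilon\}\tag{4}$$

*for every symmetric norm and every $\varepsilon>0$.*

*Proof.* Suppose first that $h$ arises from $h'$ by one transfer. Let $\Theta$ be the concatenation of the pieces of the error that the transfer does not affect, taken independent of $(X,Y)$. Write $(\Pi R,\Theta)$ for the concatenation of $\Pi R$ and $\Theta$, which is a function on $[0,1]$. By Lemmas 1 and 3, its profile and its symmetric norms are distributed as those of $\Delta_{h'}$ under $P$, and as those of $\Delta_h$ under $P(\cdot\mid I)$.

For admissible $F$, formula (2) and Lemma 2 give

$$\mathbb EF(R)-\mathbb E(F(R)\mid I)=\theta^{-1}\operatorname{Cov}(F(R),G(R))\ge0.\tag{5}$$

Let $\Phi$ be bounded, continuous, and increasing on $C_0$. By Lemma 3 the functional $F(\rho)=\mathbb E\Phi(\Lambda\Pi\rho+\Lambda\Theta)$ is admissible, and (5) becomes

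$$\int\Phi(\Lambda\Delta_h)\,dw\le\int\Phi(\Lambda\Delta_{h'})\,dw.$$

By iteration this inequality holds whenever $h\prec h'$. Proposition 2 yields a coupling $S\le S'$ of the two profiles. We obtain $D$ and $D'$ by sampling from the regular conditional laws of $\Delta_h$ given the profile $S$, and of $\Delta_{h'}$ given the profile $S'$.

The coupling gives (4) with a weak inequality. It therefore suffices to prove strictness for one transfer. Put

$$F(\rho)=P\{\|(\Pi\rho,\Theta)\|>\varepsilon\}.$$

This functional is admissible, since it is the limit of the continuous increasing functionals $\mathbb E\min(1,k(\|(\Pi\rho,\Theta)\|-\varepsilon)^+)$. We abbreviate $F=F(R)$ and $G=G(R)$. By (5) we have to show that $\operatorname{Cov}(F,G)>0$.

Decompose this covariance according to $J$ and $J^c$. Both conditional covariances are nonnegative by Lemma 2, and hence

$$\operatorname{Cov}(F,G)\ge\frac{P(J)}{P(J^c)}\,\big(\mathbb E(F\mid J)-\mathbb EF\big)\big(\mathbb E(G\mid J)-\mathbb EG\big).\tag{6}$$

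Here $\mathbb EG=1-\theta<1$. Also $\mathbb EF<1$, because $\Delta_{h'}$ lies in any given uniform neighborhood of zero with positive probability.

Write $X=X(0)\chi+X^\circ$, where $\chi$ is the tent function on $[-a,m+b]$ with peak $\chi(0)=1$. Then $(X^\circ,Y,\Theta)$ is independent of $X(0)$. For fixed $(X^\circ,Y,\Theta)$ and sufficiently large $|X(0)|$, the norm of the concatenation of the two bridges and $\Theta$ exceeds $\varepsilon$. Likewise $|X|>|Y|$ holds on $[0,m]$, since $\chi$ is positive there. Hence $\mathbb E(F\mid J)$ and $\mathbb E(G\mid J)$ tend to $1$ as $r\to\infty$, and the right-hand side of (6) is positive for large $r$. ∎

**Theorem 2.** *Let $\|\cdot\|$ be a symmetric norm, let $\psi:[0,\infty]\to[0,\infty]$ be nondecreasing, let $N\in\mathcal N_n^{\rm ad}$, and let $\phi$ be an algorithm. Then*

$$\int_C\psi(\|f-\phi\circ N(f)\|)\,w(df)\ge\inf_{0<x\le1}\int_C\psi(\|\Delta_{n,x}\|)\,dw.$$

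*If $N$ uses the node $1$ almost surely, the infimum can be replaced by the value at $x=1$. In that case equality for a single loss $\psi=1_{]\varepsilon,\infty]}$ with $0<\varepsilon<\infty$ implies that $N$ uses the nodes $1/n,\ldots,1$ almost surely.*

*For $0<p<\infty$, every method with minimal $p$-average error among the methods with $N\in\mathcal N_n^{\rm non}$ uses equidistant nodes.*

*Proof.* Let $x(y)$ be the largest node used when $N(f)=y$. Proposition 1 and Theorem 1 give

$$w(\|f-\phi(y)\|>\varepsilon\mid y)\ge w\{\|\Delta_{n,x(y)}\|>\varepsilon\}$$

for every $\varepsilon>0$, with strict inequality unless the nodes are equidistant. The conditional expectation of the loss is therefore at least $\int\psi(\|\Delta_{n,x(y)}\|)\,dw$. Integration over $y$ proves the assertions on adaptive information.

For fixed nodes that are not equidistant, integrate the strict inequality against $p\varepsilon^{p-1}d\varepsilon$. Since $\|\Delta_{n,x}\|$ has finite moments, the method is not optimal. ∎

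The last node cannot be chosen independently of the criterion. For $L_q$-approximation with $p=q$, the optimal ratio $x_1/(1-x_n)$ is $(16/(3\pi))^2$ if $q=1$ and $3$ if $q=2$ (see Ritter (1990, Theorem 1)).

Symmetry of the norm cannot be weakened to invariance under cyclic shifts. Let $n\ge2$, $x_n=1$, and $\omega=2\pi n$. Integration by parts on each subinterval gives

$$\int_C\Big|\int_0^1\Delta_h(f)(t)\,e^{i\omega t}dt\Big|^2w(df)=\frac1{\omega^2}-\frac4{\omega^4}\sum_{k=1}^n\frac{\sin^2(\omega h_k/2)}{h_k}.$$

For this seminorm the equidistant nodes are the unique *worst* choice. They remain nonoptimal if a small multiple of the $L_2$-norm is added.

## 5. Approximation of Vector-Valued Functions

Two Brownian paths in $\mathbb R^d$ with $d\ge2$ do not collide, so Lemma 1 has no direct analog. We use the heat equation instead. In this section $\Delta$ without an index is the Laplacian, and $g_t$ is the centered normal density on $\mathbb R^d$ with covariance $t\,\mathrm{Id}$.

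**Lemma 4.** *Let $V:\mathbb R^d\to[0,\infty[$ be even, convex, and smooth, with bounded derivatives of all positive orders. Let $K_t(x)=K_t(0,x)$ be the fundamental solution of $\partial_tK=\frac12\Delta K-VK$ with pole at $0$. Then*

$$\frac{d^2}{dT^2}\ln K_T(0)\le\frac d{2T^2},\qquad T>0.$$

*Proof.* The Feynman–Kac formula gives $K_t=g_tk_t$ with

$$k_t(x)=\mathbb E\exp\Big(-t\int_0^1V(sx+t^{1/2}B(s))\,ds\Big),$$

where $B$ is a standard bridge on $[0,1]$. The function $k_t$ is even and satisfies $0<k_t\le1$. It is log-concave in $x$, by Prékopa's theorem on marginals of log-concave functions applied to Riemann sums (see Brascamp and Lieb (1976)).

Let $L$ be a Lipschitz constant of $V$. The random variable under the expectation differs from its value for $B=0$ by a factor between $\exp(-Lt^{3/2}\|B\|_\infty)$ and $\exp(Lt^{3/2}\|B\|_\infty)$. Each derivative with respect to $(t,x)$ multiplies it by a quantity that is polynomially bounded in $|x|$ and $\|B\|_\infty$. Hence all derivatives of $\ln K_t(x)$ grow at most polynomially in $x$, locally uniformly in $t>0$. This justifies the differentiations and partial integrations below.

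Fix $T$ and put $A=\frac{d^2}{dT^2}\ln K_T(0)$. For $0\le t\le T/2$ define

$$U(t,x)=\ln K_{T-t}(x),\qquad u=\partial_tU,\qquad \mathcal L=\partial_t+\tfrac12\Delta+\nabla U\cdot\nabla .$$

Differentiating $\partial_tU+\frac12\Delta U+\frac12|\nabla U|^2=V$ with respect to $t$ gives $\mathcal Lu=0$. Both $U$ and $u$ are even in $x$, and therefore

$$A=\partial_tu(0,0)=-\tfrac12\Delta u(0,0).\tag{7}$$

By symmetry of the kernel and the semigroup property,

$$K_{s+t}(0)=\int K_s(x)K_t(x)\,dx.\tag{8}$$

Thus $\mu_t(dx)=K_t(x)K_{T-t}(x)\,dx/K_T(0)$ is a probability measure for $0<t\le T/2$. Put $\mu_0=\delta_0$. For smooth $H(t,x)$ with polynomially bounded derivatives, the equation for $K$ yields

$$\frac d{dt}\int H\,d\mu_t=\int\mathcal LH\,d\mu_t,\qquad 0<t\le T/2.$$

Both integrals are continuous at $t=0$, because the density of $\mu_t$ is at most a constant times $g_t$.

Let

$$Q(t)=\int|\nabla u|^2\,d\mu_t .$$

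Since $\mathcal Lu=0$ and $\mathcal L(u^2)=|\nabla u|^2$, the variance of $u(t,\cdot)$ under $\mu_t$ is $\int_0^tQ(s)\,ds$. Apply $\partial_s$ and $\partial_s\partial_t$ to (8) at $s=t=T/2$. This shows that $u(T/2,\cdot)$ has mean $-\partial_TK_T(0)/K_T(0)$ and second moment $\partial_T^2K_T(0)/K_T(0)$ under $\mu_{T/2}$. Its variance is therefore $A$, that is,

$$A=\int_0^{T/2}Q(t)\,dt.\tag{9}$$

We now bound $Q$ from below in terms of $A$. From $\mathcal L\,\partial_iu=-\nabla\partial_iU\cdot\nabla u$ we get

$$Q'(t)=\int\Big(\sum_{i,j}(\partial_i\partial_ju)^2-2\,\nabla u\cdot(\nabla^2U)\nabla u\Big)\,d\mu_t.\tag{10}$$

As $\nabla u(0,0)=0$, we have $Q(0)=0$. By (10), the Cauchy–Schwarz inequality, and (7),

$$\lim_{t\downarrow0}\frac{Q(t)}t=\sum_{i,j}(\partial_i\partial_ju(0,0))^2\ge\frac{(\Delta u(0,0))^2}d=\frac{4A^2}d.\tag{11}$$

The log-concavity of $k_t$ and $k_{T-t}$ has two consequences. First, $-\nabla^2U\ge(T-t)^{-1}\mathrm{Id}$. Second, the Hessian of minus the logarithm of the density of $\mu_t$ is at least $c_t\,\mathrm{Id}$, where $c_t=1/t+1/(T-t)$. Under the latter condition the inequality of Brascamp and Lieb (1976, Theorem 4.1) gives

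$$\int|\nabla H|^2d\mu_t\ge c_t\operatorname{Var}_{\mu_t}(H).$$

We apply it to $H=\partial_iu$, which is odd in $x$ and so has mean zero. Then (10) yields

$$Q'(t)\ge\Big(\frac1t+\frac3{T-t}\Big)Q(t).$$

Hence $Q(t)(T-t)^3/t$ is nondecreasing, and (11) implies

$$Q(t)\ge\frac{4A^2}d\cdot\frac{T^3\,t}{(T-t)^3}.$$

We insert this in (9) and use $\int_0^{T/2}t(T-t)^{-3}dt=1/(2T)$. The result is $A\ge2A^2T^2/d$, and therefore $A\le d/(2T^2)$. ∎

**Theorem 3.** *Let $W$ be a Wiener process in a real separable Banach space $\mathcal X$, i.e., a continuous centered Gaussian process with $W(0)=0$ and stationary independent increments. Let $V:\mathcal X\to[0,\infty]$ be even, convex, and lower semicontinuous with $V(0)=0$. Then the function $\kappa$ in (1) is log-concave on $]0,\infty[$.*

*Proof.* For standard Brownian motion in $\mathbb R^d$ and a potential as in Lemma 4, we have $\kappa(T)=(2\pi T)^{d/2}K_T(0)$, and the lemma says that $(\ln\kappa)''\le0$. Every nonnegative even convex Lipschitz function is a uniform limit of such potentials, by convolution with even mollifiers. Since log-concavity is preserved under pointwise limits, $\kappa$ is log-concave for these functions, too.

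In general $V$ is the supremum of countably many continuous affine functions, because $\mathcal X$ is separable. As $V$ is even and nonnegative, it is the increasing limit of functions

$$V_d(x)=\max_{j\le d}\,(|\xi_j(x)|-c_j)^+$$

with $\xi_j\in\mathcal X^*$ and $c_j\ge0$. The process $(\xi_j(W))_{j\le d}$ is distributed as a linear image of standard Brownian motion in $\mathbb R^d$. So the Lipschitz case applies to $V_d$. By monotone and dominated convergence, the corresponding functions (1) tend to $\kappa$ pointwise. ∎

For $\mathcal X$-valued paths we define $\Delta_h$ as before, and $\|\cdot\|_q$ denotes the norm of $L_q([0,1],\mathcal X)$. Again $\Delta_h$ consists of independent bridges and a final piece of duration $1-x_n$, and it is independent of the values at the nodes. By Anderson's inequality, interpolation minimizes every tail probability of the $L_q$-error among all algorithms that use these nodes. It remains to compare the nodes.

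**Theorem 4.** *Let $W$ be a Wiener process in a real separable Banach space, and let $h\prec h'$. Then*

$$\mathbb P\{\|\Delta_h\|_\infty>\varepsilon\}\le\mathbb P\{\|\Delta_{h'}\|_\infty>\varepsilon\}$$

*for all $\varepsilon>0$, and*

$$\mathbb E\|\Delta_h\|_q^p\le\mathbb E\|\Delta_{h'}\|_q^p$$

*for all $0<p<\infty$ and $1\le q\le\infty$.*

*Proof.* It suffices to consider one transfer. Theorem 3 gives $\kappa(m+a)\kappa(m+b)\ge\kappa(m)\kappa(m+a+b)$. By the independence of the pieces,

$$\mathbb E\exp\Big(-\int_0^1V(\Delta_h(t))\,dt\Big)\ge\mathbb E\exp\Big(-\int_0^1V(\Delta_{h'}(t))\,dt\Big).\tag{12}$$

Let $V$ be zero on the closed ball of radius $\varepsilon$ and infinite outside. Since the paths are continuous, (12) is the first assertion. It implies the second one for $q=\infty$.

Let $q<\infty$ and $\gamma=p/q$. If $\gamma<1$, we use (12) with $V(x)=\lambda\|x\|_{\mathcal X}^q$ for all $\lambda>0$, together with

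$$s^\gamma=\mathrm{const}\cdot\int_0^\infty(1-e^{-\lambda s})\,\lambda^{-1-\gamma}\,d\lambda,\qquad s\ge0.$$

If $\gamma\ge1$, the convexity argument of Ritter (1990, Section 4) applies. By scaling,

$$\mathbb E\|\Delta_h\|_q^p=\mathbb E\Big(\sum_{k=1}^nh_k^{1+q/2}\eta_k+\eta\Big)^\gamma$$

with independent nonnegative random variables, where the $\eta_k$ are identically distributed and the law of $\eta$ depends on $h$ only through $x_n$. For fixed $x_n$ this is a symmetric convex function of $h$. A transfer leads to a convex combination of $h'$ and a permutation of $h'$, so it does not increase this function. ∎

The constant in Lemma 4 is attained for $V=0$. Evenness of $V$ cannot be omitted in Theorem 3. A real Brownian bridge stays below the level $1$ with probability $1-\exp(-2/T)$. This tends to zero like $2/T$ and hence is not log-concave.

Theorem 4 is weaker than Theorem 1, as it provides no coupling and compares distribution functions only for $q=\infty$. We do not know whether Theorem 1 holds for the functions $t\mapsto\|\Delta_h(t)\|_{\mathcal X}$ in every separable Banach space.
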